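# Quasiconvex objectives with one-point level sets: a sharp growth criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A known sufficient condition for a unique solution of a quasiconvex minimax problem requires each active objective to take its value at the considered point nowhere else. We ask how strongly a quasiconvex function of $n\ge2$ variables can have this property at all points at once. For a nondecreasing $\varepsilon:(0,\infty)\to(0,1]$, we prove that a quasiconvex $f$ with
$$|f(x)-f(x')|\ge|x-x'|^{n+1}\varepsilon(|x-x'|)\quad\text{for all }x\ne x'$$
exists on a ball if and only if $\int_0^1\varepsilon(r)^2\,dr/r<\infty$. In that case, $f$ can be defined on the whole space and chosen upper semicontinuous, or lower semicontinuous. The same criterion governs curves that fill a convex body and have convex initial arcs. In particular, the possible Hölder exponents of such curves are exactly those below $1/(n+1)$.

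**Keywords:** minimax problems, unique solutions, injective quasiconvex functions, growth conditions, Peano curves, box splines

## 1. Introduction

Uniqueness of solutions, and growth of the objective away from them, underlie many stability results in optimization. For quasiconvex problems, they are usually derived from strict or strong quasiconvexity. Diem and Khanh (2014, Theorem 4) use a different hypothesis. To deduce from a multiplier rule that $\bar x$ is the only solution of a minimax problem, they assume that each active objective is upper semicontinuous on its strict sublevel set and satisfies
$$f_i^{-1}(f_i(\bar x))=\{\bar x\}.\tag{1}$$
All their examples have one variable. In two or more variables, a continuous function satisfies (1) only at a strict global extremum, because the punctured space is connected. Their theorem, however, admits discontinuous objectives. This suggests our question: *can an upper semicontinuous quasiconvex function on $\mathbb R^n$ satisfy (1) everywhere, and how far apart can it keep the values at distinct points?* We answer it by the integral criterion in the abstract. For instance, the rate $r^{n+1}\log^{-\beta}(e+1/r)$, $\beta\ge0$, is possible exactly when $\beta>1/2$. Without quasiconvexity, the rate $r^n$ is possible on a ball.

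The closest earlier results concern space-filling curves. Pach and Rogers (1983) and Vince and Wilson (1986) constructed plane-filling curves with convex initial arcs. The first hitting time of such a curve is injective and quasiconvex, so the mere existence of such functions in the plane is implicit in their work. Bochi and Milet (2016) obtained initial arcs with smooth boundaries and asked about the regularity of their curves. Paszkiewicz (2024) made the images of all intervals convex and conjectured the critical Hölder exponent $1/4$ for that class. We know of no published Hölder estimate for any of these constructions. We find the sharp condition for curves with convex initial arcs, in every dimension. Our necessary condition also applies to their subclasses, but our construction does not settle the two questions just mentioned.

Some ingredients come from elsewhere. Integrating the failure of monotonicity over a family of parabolas is modelled on the use of a kinematic formula in the Heisenberg group by Naor and Young (2022). Repeatedly slicing and splitting the region between two graphs, with second derivatives under control, is the scheme of Bochi and Milet (2016). To avoid any loss in this scheme, we use box splines and a stopping rule. Square integral conditions like ours are familiar in differentiability theory, see Stein and Zygmund (1964).

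Section 2 fixes the notation and recalls two classical tools. Section 3 contains the necessary condition, the sufficient condition, and their consequences for curves and for unique solutions, together with examples.

## 2. Preliminaries

Let $n\ge2$, $d:=n-1$ and $N:=n+1$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and for the Lebesgue measure of a set. The letter $C$ denotes constants that may change from line to line. A real function $f$ on a convex set is quasiconvex if all sets $\{f<t\}$, or equivalently all sets $\{f\le t\}$, are convex. Upper and lower semicontinuous are abbreviated u.s.c. and l.s.c.

For $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ and a convex set $\Omega\subseteq\mathbb R^n$, our minimax problem is
$$\text{(P)}\qquad\min_{x\in\Omega}\Phi(x),\qquad\Phi:=\max_{1\le i\le k}f_i .$$
Put $I(\bar x):=\{i:f_i(\bar x)=\Phi(\bar x)\}$. The normal cone and the star subdifferential are
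$$\operatorname{Nor}(A,\bar x):=\{x^*:\langle x^*,x-\bar x\rangle\le0\ \ \forall x\in A\},\qquad\partial^\nu f(\bar x):=\operatorname{Nor}(\{f\le f(\bar x)\},\bar x).$$

Fix a nondecreasing function $\varepsilon:(0,\infty)\to(0,1]$, and set $\omega(r):=r^N\varepsilon(r)$, $\omega(0):=0$. Then
$$\omega(\rho r)\le\rho^N\omega(r)\quad\text{for }0\le\rho\le1.\tag{2}$$
We call $f$ *$\omega$-separating* if $|f(x)-f(x')|\ge\omega(|x-x'|)$ for all $x,x'$ in its domain. Our criterion is
$$\int_0^1\varepsilon(r)^2\,\frac{dr}r<\infty.\tag{D}$$
A continuous curve $\gamma$ in $\mathbb R^n$, defined on $[0,T]$ or $[0,\infty)$, is *partly convex* if every $\gamma([0,t])$ is convex. We consider curves satisfying
$$\omega(|\gamma(t)-\gamma(s)|)\le|t-s|\quad\text{for all }s,t.\tag{3}$$

**Remark 1** (i) A function $f$ is $\omega$-separating if and only if $f(x)\ge f(\bar x)+\omega(|x-\bar x|)$ on every feasible set, convex or not, on which $\bar x$ minimizes $f$. For the "if" part, use two-point sets. Thus we are looking for the best growth condition that a quasiconvex objective can guarantee under all constraints.

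(ii) If a partly convex curve satisfies (3), its first hitting time $x\mapsto\min\gamma^{-1}(x)$ is l.s.c., quasiconvex and $\omega$-separating. Indeed, its sublevel sets are the sets $\gamma([0,t])$, and $\gamma$ is its left inverse.

Our first tool is a quadratic box spline, see de Boor, Höllig and Riemenschneider (1993). Let $\pi:\mathbb R^N\to\mathbb R^d$ be the linear map with columns $\zeta_i=(1,i,\dots,i^{d-1})$, $1\le i\le N=d+2$. Any $d$ of these are independent. For a closed dyadic cube $Q\subseteq[0,1]^N$ of generation $m$, that is, of side $2^{-m}$, let $\phi_Q$ be the density of the image under $\pi$ of Lebesgue measure on $Q$. Put $\phi:=\phi_{[0,1]^N}$ and $Z:=\pi([0,1]^N)$. Then $\phi_Q$ is a translate of $4^{-m}\phi(2^m\cdot)$, vanishes outside $\pi Q$, has integral $2^{-Nm}$, and is the sum of the functions $\phi_{Q'}$ over the $2^N$ subcubes $Q'$ of $Q$.

Moreover, $\phi\in C^{1,1}$, and $D^2\phi$ is locally constant outside finitely many hyperplanes. To see this, note that $\phi$ is the convolution of the uniform probability measures on the segments $[0,\zeta_i]$. Hence, for $i\ne j$, the distribution $\partial_{\zeta_i}\partial_{\zeta_j}\phi$ is a linear combination of indicator functions of four parallelepipeds. Every second derivative is a linear combination of these, since the $\zeta_j$ with $j\ne i$ span $\mathbb R^d$.

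Our second tool is the ordering behind Hilbert's curve (Butz, 1969). The dyadic cubes of each generation in $[0,1]^N$ can be listed so that consecutive cubes intersect, and so that each list arises from the preceding one by replacing every cube with its $2^N$ subcubes.

## 3. Existence conditions and the minimax problem (P)

We begin with two lemmas for the necessary condition. Given $y\in\mathbb R$ and $r>0$, write $y_i:=y+ir$. Call $(y,r)$ a *zigzag* of a function $g$ if $y_0,\dots,y_3$ lie in its domain and
$$\max\{g(y_0),g(y_2)\}<\min\{g(y_1),g(y_3)\},\tag{4}$$
or if this holds for $-g$. Let $\mathcal Z(g)$ be the set of zigzags.

**Lemma 1** *If $g$ is $C^1$ on a compact interval and has $\nu<\infty$ interior critical points, then*
$$\iint_{\mathcal Z(g)}\frac{dy\,dr}{r^2}\le30(\nu+1).$$

*Proof.* The critical points divide the domain into $\nu+1$ closed intervals, called laps, on which $g$ is strictly monotone. For a lap $F$, the pairs $(y,r)$ with $|F|\le3r$ and with $y_1$ or $y_2$ in $F$ contribute at most $2\int_{|F|/3}^\infty|F|r^{-2}dr=6$.

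For any remaining zigzag, take laps $F\ni y_1$ and $F'\ni y_2$. Both are longer than $3r$, and neither contains three consecutive points $y_i$. Hence $y_0,y_1\in F$ and $y_2,y_3\in F'$. The function $g$ moves in the same direction on $F$ and $F'$, and in the opposite direction from $y_1$ to $y_2$. So
$$0<\operatorname{dist}(F,F')\le r<\min\{|F|,|F'|\}.$$
On each side of a lap $F$, at most one lap of length at least $|F|$ lies at distance less than $|F|$. Charging each pair to its shorter member, we see that at most $2(\nu+1)$ pairs $(F,F')$ occur.

Fix such a pair. We may assume that $g$ increases on both laps, so all the associated zigzags satisfy (4). Let $r_*>0$ be the infimum of their steps, and choose one of them, $(y,r)$, with $r\le2r_*$. Another one, $(y',r')$, cannot have both $y_1'\le y_0$ and $y_2'\ge y_3$, since then
$$g(y_1')\le g(y_0)<g(y_3)\le g(y_2').$$
Thus $y_1'$ or $y_2'$ lies in $[y_0,y_3]$. The pair therefore contributes at most $6r/r_*\le12$, and the total is at most $(6+24)(\nu+1)$. □

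**Lemma 2** *Let $u(t,y)$ be smooth on $\mathbb R\times[-3,3]$, with $u_t\ge0$, $u_{yy}\ge0$ and $|u|,|u_y|\le L$. For $0<r\le1/6$, put*
$$S_r:=u(t,y+3r)-2u(t,y)+u(t,y-3r),$$
$$D_r:=u(t,y_3)-3u(t,y_2)+3u(t,y_1)-u(t,y_0).$$
*Let $E:=[0,L]\times[-1,1]$. Then, for every $A>0$,*
$$\iint_ES_r\,u_t\,dt\,dy\le C(L)\,r^2,\tag{5}$$
$$\int_0^{1/6}\iint_{E\cap\{S_r\le Ar^2\}}D_r^2\,u_t\,dt\,dy\,\frac{dr}{r^5}\le C(L,A).\tag{6}$$

*Proof.* Put $h:=3r$ and $q(t,y):=u(t,y+h)-u(t,y)$. Let $\chi$ be $1$-Lipschitz with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. A translation of the variable gives
$$\int\chi S_ru_t\,dy=\int[\chi(y)-\chi(y+h)]\,q\,u_t\,dy-\int\chi(y+h)\,q\,q_t\,dy .$$
Integrate in $t$. Since $S_r\ge0$, $|q|\le Lh$, $\int u_t\,dt\le2L$ and $qq_t=(q^2/2)_t$, we obtain (5).

For (6), put $\tilde u:=u+t$. Let $\mathcal P$ be the set of polynomials $P(y)=ay^2/2+by+c$ with $|a|,|b|,|c|\le R$, carrying the measure $da\,db\,dc$. The number $R=R(L,A)$ is chosen below. The equation $\tilde u(g_P(y),y)=P(y)$ defines a smooth function $g_P$ on $[-3,3]$. Let $\nu(P)$ be the number of its interior critical points.

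These points correspond to the solutions $(t,y)$ of $\tilde u=P$, $u_y=P'$, all of which have $|t|\le T:=L+9R$. For fixed $a$, the two equations determine $(b,c)$ as a function of $(t,y)$, with absolute Jacobian $\tilde u_t|u_{yy}-a|$. By the area formula,
$$\int_{\mathcal P}\nu(P)\,dP\le2R\int_{-T}^T\!\int_{-3}^3\tilde u_t\,(u_{yy}+R)\,dy\,dt\le C(L,R).$$
The last inequality follows from $\tilde u_tu_{yy}=(\tilde u_tu_y)_y-(u_y^2/2)_t$ and $\int_{-T}^T\tilde u_t\,dt\le2L+2T$. Lemma 1 and Fubini's theorem now give
$$\int_0^{1/6}\!\int_{-1}^1\big|\{P\in\mathcal P:(y,r)\in\mathcal Z(g_P)\}\big|\,\frac{dy\,dr}{r^2}\le C(L,R).\tag{7}$$

Fix $(y,r)$, and write $e_i:=P(y_i)-\tilde u(t,y_i)$, where $t$ is determined by $e_0=0$. Then $(t,e_1,e_2)$ are coordinates on the space of quadratic polynomials, and
$$dP=r^{-3}\,\tilde u_t(t,y)\,dt\,de_1\,de_2,\qquad e_3=-D_r-3e_1+3e_2 .$$
Take $t\in[0,L]$ with $S_r\le Ar^2$ and $D_r\ne0$, and let $\sigma:=-\operatorname{sign}D_r$. The triangle
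$$\sigma e_1>0>\sigma e_2,\qquad3|e_1|+3|e_2|<|D_r|$$
has area $D_r^2/18$, and $\sigma e_3>0$ on it. Since $g_P(y_i)-t$ has the sign of $e_i$, the pair $(y,r)$ is a zigzag for all the corresponding $P$.

By convexity, the second differences of $u(t,\cdot)$ on $y_0,y_1,y_2$ and on $y_1,y_2,y_3$ lie in $[0,S_r]$. Hence $|D_r|\le Ar^2$, and these polynomials satisfy
$$|P(y_0)|\le2L,\qquad|P(y_1)-P(y_0)|\le(L+A)r,\qquad|a|\le4A.$$
So they belong to $\mathcal P$ for a suitable $R(L,A)$. The measure of the set of polynomials in (7) is therefore at least
$$\frac1{18r^3}\int_{[0,L]\cap\{S_r\le Ar^2\}}D_r^2\,u_t\,dt,$$
and (6) follows. □

**Theorem 1** *(necessary condition). If there is an $\omega$-separating quasiconvex function $f$ on a nonempty open convex set $\Omega\subseteq\mathbb R^n$, then* (D) *holds.*

*Proof.* We may assume that $\Omega$ is a ball. As $f$ is injective, the volume of $\{f<t\}$ increases continuously from $0$ to $|\Omega|$. After adding a constant to $f$, we can therefore find an interior point $x_1$ of $\{f<0\}$ and a point $x_0\in\Omega$ outside its closure. Choose orthonormal coordinates $(y,z)\in\mathbb R^d\times\mathbb R$ with $x_0=(0,0)$ and $x_1=(0,z_1)$, $z_1>0$. A small cube $B=[-5\delta,5\delta]^d$ satisfies
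$$B\times[0,z_1]\subseteq\Omega,\qquad B\times\{z_1\}\subseteq\{f<0\}.$$
Passing to $f(\delta\,\cdot)$ replaces $\varepsilon$ by $\delta^N\varepsilon(\delta\,\cdot)$ and does not affect (D). So let $\delta=1$. Define
$$v(t,y):=\inf\{z\in[0,z_1]:f(y,z)<\max(t,0)\}.$$
This function is bounded, nonincreasing in $t$ and convex in $y\in B$. Hence it is uniformly Lipschitz in $y\in[-4,4]^d$. Also, $v(0,0)>0$ and $v(t,y)\to0$ as $t\to\infty$. Thus, for some $T>0$,
$$V:=\int_{[-1,1]^d}(v(0,y)-v(T,y))\,dy>0 .$$
If $v(s,y)>v(t,y)$, there is a $z$ with $\max(s,0)\le f(y,z)<\max(t,0)$. Consequently, $\{y:v(s,y)\ne v(t,y)\}$ has diameter at most $r$ whenever $|t-s|\le\omega(r)$.

Fix $r_*\in(0,1/6)$. Let $u$ be the convolution of $v(T+1-t,y)$ with a nonnegative mollifier of radius $\eta<\frac14\min\{r_*,\omega(r_*/2)\}$ in $(t,y)$. On each line through $[-1,1]^d$ parallel to the first axis, $u$ satisfies the assumptions of Lemma 2, with some $L\ge T+2$ independent of $\eta$. Integrating over these lines, we get (5) and (6) with $E=[0,L]\times[-1,1]^d$. For small $\eta$, $\iint_Eu_t\ge V/2$. So, by (5), there is an $A$, independent of $r$ and $\eta$, such that
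$$\iint_{E\cap\{S_r\le Ar^2\}}u_t\,dt\,dy\ge V/4.\tag{8}$$

Let $r_*\le r\le1/6$. Divide $[0,L]$ into $M\le3L/\omega(r/2)$ intervals $J$ of length at most $\omega(r/2)/2$. Let $Y_J$ be the set of $y\in[-3,3]^d$ for which $u(\cdot,y)$ is not constant on $J$. Its diameter is at most $r/2+2\eta<r$. For $y\in Y_J\cap[-1,1]^d$, the other three points in the definition of $D_r$ thus lie outside $Y_J$. Hence $D_r(t,y)+u(t,y)$ is constant for $t\in J$.

Put $h_J(y):=\int_{J\cap\{S_r\le Ar^2\}}u_t\,dt$ for $y\in[-1,1]^d$. The integral of $(z-z_0)^2$ over a set of measure $h$ is at least $h^3/12$. So the substitution $z=u(t,y)$ yields
$$\int_{J\cap\{S_r\le Ar^2\}}D_r^2\,u_t\,dt\ge\frac{h_J(y)^3}{12}.$$
The function $h_J$ vanishes outside $Y_J$, and $|Y_J|\le r^d$. By (8) and Hölder's inequality,
$$\sum_J\int h_J^3\,dy\ge\frac{(V/4)^3}{(Mr^d)^2}\ge C^{-1}r^4\varepsilon(r/2)^2.$$
Inserting this into (6), we find $\int_{r_*}^{1/6}\varepsilon(r/2)^2\,dr/r\le C$, with $C$ independent of $r_*$. This proves (D). □

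**Example 1** (quasiconvexity is essential). Hilbert's curve onto $[0,1]^n$ is Hölder with exponent $1/n$. So a multiple $f$ of its first hitting time satisfies $|f(x)-f(x')|\ge|x-x'|^n$. On a small ball, $f$ is $\omega$-separating with $\varepsilon\equiv1$, although (D) fails.

We turn to the converse and assume (D), which is equivalent to $\sum_m\varepsilon(2^{-m})^2<\infty$. Put $c_0:=1$. Let $c_{m+1}:=c_m/3$ if $c_m/3\ge\varepsilon(2^{-m-1})$, and $c_{m+1}:=c_m$ otherwise. Then $\varepsilon(2^{-m})\le c_m$ and $c_{m+1}^2\le c_m^2/9+9\varepsilon(2^{-m-1})^2$. Hence $\sum c_m^2<\infty$.

Put $\tau_m:=c_m2^{-Nm}$. A curve $\gamma$ from a compact interval to a normed space is called *slow* if, for some $C$ and all $m\ge0$,
$$|t-s|\le\tau_m\ \Longrightarrow\ \|\gamma(t)-\gamma(s)\|\le C2^{-m}.$$
Lipschitz curves are slow, as are reversals and finite concatenations of slow curves. For $l\ge0$, we have $\omega(2^{l-m})\le(3\cdot2^N)^{l+1}\tau_{m+1}$. Therefore, for a slow curve and each $\rho>0$, there is a $C_\rho$ with
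$$\omega(\rho\|\gamma(t)-\gamma(s)\|)\le C_\rho|t-s|.\tag{9}$$

**Lemma 3** *Under* (D), *there are $T>0$, a slow curve $y:[0,T]\to Z$, and functions $w_t\in C^{1,1}(\mathbb R^d)$ such that*

(i) *$t\mapsto w_t$ is nondecreasing and slow in the uniform norm, $w_0=0$ and $w_T=\phi$;*

(ii) *$\sup_t\|D^2w_t\|_\infty<\infty$;*

(iii) *$w_s=w_t$ outside $y([s,t])$ whenever $s<t$.*

*Proof. Step 1: a tree.* We build an ordered tree, depending on a number $\Lambda>0$ to be chosen. A node $v$ of generation $m$ carries a dyadic cube $Q_v$ of generation $m$, a direction (forward or backward), and an integer *stage* $j\ge0$. Put
$$a_v:=3^{-j}c_m,\qquad b_v:=a_v\phi_{Q_v},\qquad\mu_v:=\int b_v=3^{-j}\tau_m,\qquad Z_v:=\pi Q_v .$$
Let $U_v$ be the sum of the functions $b$ over the nodes preceding $v$ in its generation. The *anchor* $\alpha(v)$ is the first node of stage $j$ on the branch from the root to $v$. Call $v$ *critical* if
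$$\|D^2(U_v-U_{\alpha(v)})\|_{L^\infty(Z_v)}>\Lambda3^{-j}.$$

The root carries the unit cube, the forward direction and stage $0$. The children $v'$ of $v$ have stage $j+1$ if $v$ is critical, and stage $j$ otherwise. Thus $a_v/a_{v'}\in\{1,3,9\}$. To list the children, run through the Hilbert list of the subcubes of $Q_v$ exactly $a_v/a_{v'}$ times, in alternating directions, starting with the direction of $v$. Each child receives the direction of its run.

Identify the cubes of generation $m$, in Hilbert order, with consecutive intervals of length $2^{-Nm}$. Since the number of runs is odd, the nodes of each generation form a continuous walk along these intervals. Hence consecutive nodes have intersecting cubes. The functions $b_{v'}$ of the children sum to $b_v$, so $U_{v'}-U_v$ is a sum over the earlier siblings of $v'$. With $C_0:=2^N\|D^2\phi\|_\infty$, this gives
$$\|D^2b_v\|_\infty\le C_0a_v,\qquad\|D^2(U_{v'}-U_v)\|_\infty\le C_0a_v.\tag{10}$$

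*Step 2: second derivatives.* Split the branch to $v$ into stretches of constant stage. In each stretch, only the last node can be critical. By (10), the stretch of stage $j$ and the passage to the next stretch change $D^2U$ by at most $(\Lambda+2C_0)3^{-j}$ on $Z_v$. Thus, for every node $v$, we have $|D^2U_v|\le\frac32(\Lambda+2C_0)$ almost everywhere on $Z_v$.

If $v'$ and its child $v''$ lie on the branch to $v$, then $U_v=U_{v''}$ outside $Z_{v''}$. So the same bound, increased by $C_0$, holds for $D^2U_v$ on $Z_{v'}\setminus Z_{v''}$. Since $U_v=0$ outside $Z$,
$$\sup_v\|D^2U_v\|_\infty<\infty.\tag{11}$$

*Step 3: critical nodes are rare.* Fix an anchor $\alpha$ of generation $m_0$ and stage $j$. Form a random branch $v_{m_0}=\alpha,v_{m_0+1},\dots$ by choosing children uniformly. It passes through a given descendant $v$ with probability $\mu_v/\mu_\alpha$, and $a_{v_m}\le\bar a_m:=3^{-j}c_m$. The constants in this step depend only on $n$ and $\sum c_m^2$, and not on $\Lambda$. Define
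$$G_m:=D^2\big(U_{v_m}-U_\alpha+\tfrac12b_{v_m}\big),\qquad M_m:=\frac1{\mu_{v_m}}\int G_m\,b_{v_m}.$$
For compactly supported $C^{1,1}$ functions, put $\mathcal E(W):=\frac12\int W\,D^2W$. Integration by parts gives
$$\int b\,D^2(W+\tfrac12b)=\mathcal E(W+b)-\mathcal E(W).$$
These differences telescope over the children of a node. Hence $(M_m)$ is a matrix-valued martingale.

Let $O_m$ be the essential oscillation of $G_m$ on $Z_{v_m}$. We have
$$G_m=\tfrac12D^2b_{v_m}+\sum_{l=m_0}^{m-1}D^2(U_{v_{l+1}}-U_{v_l}).$$
The term with index $l$ is bounded by $C_0\bar a_l$. It is constant on the convex set $Z_{v_m}$ unless $Q_{v_m}$ meets one of at most $C$ hyperplanes of $\mathbb R^N$ determined by $Q_{v_l}$. Given $v_l$, the cube $Q_{v_m}$ is uniformly distributed among the subcubes of $Q_{v_l}$ of generation $m$. So it meets these hyperplanes with probability at most $C2^{l-m}$. The inequalities of Minkowski and Young now yield
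$$(\mathbb E\,O_m^2)^{1/2}\le C\sum_{l=m_0}^m\bar a_l\,2^{(l-m)/2},\qquad\sum_m\mathbb E\,O_m^2\le C9^{-j}.$$

Almost everywhere on $Z_{v_m}$, $|G_m-M_m|\le O_m$. Together with (10), this gives
$$|M_{m_0}|\le C_0\bar a_{m_0},\qquad|M_{m+1}-M_m|\le O_m+2C_0\bar a_m .$$
By orthogonality of martingale increments and Doob's inequality, $\mathbb E\sup_m|M_m|^2\le C9^{-j}$. Therefore, for some $C_1$,
$$\mathbb E\sup_m\|D^2(U_{v_m}-U_\alpha)\|^2_{L^\infty(Z_{v_m})}\le\mathbb E\sup_m\big(|M_m|+O_m+C_0\bar a_m\big)^2\le C_19^{-j}.$$
Choose $\Lambda:=3\sqrt{C_1}$. By Chebyshev's inequality, the branch meets a critical node with anchor $\alpha$ with probability at most $1/9$.

*Step 4: time.* Assign to the nodes of each generation consecutive closed intervals $J_v\subseteq[0,1]$ of lengths $\mu_v$. Let $E_j$ be the union of the intervals of all nodes of stage $j$. The anchors of stage $j$ have nonoverlapping intervals, so Step 3 gives $|E_{j+1}|\le|E_j|/9$. Change time by the primitive of $\sum_j3^j1_{E_j}$. This maps $[0,1]$ homeomorphically onto some $[0,T]$ with $T\le3/2$. In the new time, each interval of generation $m$ has length at least $\tau_m$.

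For each $t$, fix a branch $(v_m)$ from the root with $t\in J_{v_m}$ for all $m$. Let $y(t)$ be the only point of $\bigcap_mZ_{v_m}$, and let $w_t:=\lim_mU_{v_m}$. The limit is uniform, and
$$U_{v_m}\le w_t\le U_{v_m}+b_{v_m},\qquad\|b_{v_m}\|_\infty\le C4^{-m}.$$
Clearly, $w_t$ increases from $0$ to $\phi$, and (11) gives (ii). If $|t-s|\le\tau_m$, at most one node of generation $m$ lies between those of $s$ and $t$. So both curves are slow. Finally, $w_t-w_s$ vanishes outside the sets $Z_v$ of the nodes of generation $m$ from that of $s$ to that of $t$. Each of these sets meets $y([s,t])$ and has diameter at most $C2^{-m}$. Letting $m\to\infty$, we obtain (iii). □

**Theorem 2** *(sufficient condition). Let* (D) *hold. Then there is a partly convex curve $\gamma$ from $[0,\infty)$ onto $\mathbb R^n$ satisfying* (3). *Moreover, there are $\omega$-separating quasiconvex functions $f_*,f^*:\mathbb R^n\to[0,\infty)$ with bounded sublevel sets, such that $f_*$ is l.s.c. and $f^*$ is u.s.c.*

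*Proof.* For $w\in C^{1,1}(\mathbb R^d)$ vanishing outside $Z$, put $\hat w(y,z):=z\,w(y/z)$ for $z>0$, and $\hat w:=0$ elsewhere. This function is positively homogeneous and locally $C^{1,1}$ away from the origin, with $|D^2\hat w(x)|\le C\|D^2w\|_\infty/|x|$.

We first build a convex gauge from copies of $\hat\phi$. For the Haar probability measure on the orthogonal group, $\int\hat\phi(Rx)\,dR=3\kappa|x|$ with some $\kappa>0$. Hence the bounded function $G(x,\xi):=\langle D^2\hat\phi(x)\xi,\xi\rangle$ has mean $3\kappa$ on the space of orthonormal pairs $(x,\xi)$, on which the group acts transitively. Being continuous outside a closed null set, $G$ has a continuous minorant with mean greater than $2\kappa$. For this minorant and for $\hat\phi$, the Riemann sums of the Haar integral converge uniformly in $(x,\xi)$. So there are $\lambda_i>0$ and orthogonal maps $R_i$, $1\le i\le i_0$, such that $p:=\sum_i\lambda_i\,\hat\phi\circ R_i$ satisfies
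$$p(x)\ge\kappa|x|,\qquad\langle D^2p(x)\xi,\xi\rangle\ge\kappa/|x|,$$
the second inequality for almost all $x$ and all unit vectors $\xi\perp x$.

With $w_t$ and $y(t)$ from Lemma 3, and with $\eta>0$, define
$$p_{i,t}:=p+\eta\Big(\sum_{l<i}\lambda_l\,\hat\phi\circ R_l+\lambda_i\,\hat w_t\circ R_i\Big).$$
The Hessian of a positively homogeneous function at $x$ annihilates $x$. So, by Lemma 3(ii), we can fix $\eta$ such that all the Hessians $D^2p_{i,t}$ are positive semidefinite almost everywhere. Then $p_{i,t}$ is convex on lines missing the origin, and hence on $\mathbb R^n$ by continuity. The convex bodies $K_{i,t}:=\{p_{i,t}\le1\}$ decrease from $K:=\{p\le1\}$ to $\rho^{-1}K$, where $\rho:=1+\eta$, and $K_{i,T}=K_{i+1,0}$.

Put $\xi_i(t):=R_i^{-1}(y(t),1)$ and $\Gamma_i(t):=\xi_i(t)/p_{i,t}(\xi_i(t))$. The curve $\Gamma_i$ is slow, because $y$ and $w$ are slow and the gauges are uniformly Lipschitz and at least $\kappa|\cdot|$. We claim that
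$$K_{i,s}=K_{i,T}\cup\Gamma_i([s,T]).\tag{12}$$
The inclusion $\supseteq$ is clear. Let $x\in K_{i,s}\setminus K_{i,T}$, and let $\theta<T$ be the last time with $p_{i,\theta}(x)\le1$. Then $p_{i,\theta}(x)=1<p_{i,t}(x)$ for all $t>\theta$. By Lemma 3(iii), $x$ is a positive multiple of a point of $\xi_i([\theta,t])$. Letting $t\downarrow\theta$, we get $x=\Gamma_i(\theta)$, which proves (12).

For $i=i_0,\dots,1$ in turn, go along a segment from $0$ to $\Gamma_i(T)$, follow $\Gamma_i$ backwards, and return along a segment to $0$. This defines a slow loop $\gamma_0$. By (12), the set $\rho^{-1}K\cup\gamma_0([0,t])$ is always one of the bodies $K_{i,s}$, and at the end it equals $K$.

By (9) and (2), there are numbers $B_j>0$, $j\in\mathbb Z$, such that
$$\omega\big(2\rho^j|\gamma_0(t)-\gamma_0(s)|\big)\le B_j|t-s|,\tag{13}$$
with $B_j=\rho^{jN}B_0$ for $j\le0$ and $B_j\ge1$ for $j>0$. Concatenate the loops $\rho^j\gamma_0(\cdot/B_j)$ in the order of increasing $j$. Their durations are summable as $j\to-\infty$, so setting $\gamma(0):=0$ gives a continuous curve on $[0,\infty)$. The loops preceding the $j$th fill exactly $\rho^{j-1}K$. Hence $\gamma$ is partly convex and onto.

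If $s$ and $t$ belong to one loop, (3) follows from (13). Otherwise, take whichever of $\gamma(s)$, $\gamma(t)$ has the larger norm. This norm is at least $|\gamma(t)-\gamma(s)|/2$, and the corresponding loop passes through $0$ at a time between $s$ and $t$. So (13) again gives (3).

The first hitting time $f_*$ has the required properties by Remark 1(ii), and it is locally bounded. Let $f^*$ be its u.s.c. envelope. The sets
$$\{f^*<t\}=\bigcup_{0\le s<t}\operatorname{int}\gamma([0,s])$$
are convex and bounded. For each $x$, there are $x_l\to x$ with $f_*(x_l)\to f^*(x)$. By continuity, $\gamma(f^*(x))=x$. Hence (3) shows that $f^*$ is $\omega$-separating. □

**Corollary 1** *(curves filling a convex body). Let $K\subseteq\mathbb R^n$ be compact and convex, with nonempty interior. Then* (D) *holds if and only if, for some $T$, there is a partly convex curve from $[0,T]$ onto $K$ satisfying* (3).

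*Proof.* The "if" part follows from Remark 1(ii) and Theorem 1. Conversely, take $\gamma$ from Theorem 2 and $T_1$ with $\gamma([0,T_1])\supseteq3K$. Let $F:=\{t\le T_1:\gamma(t)\in3K\}$. Define $\tilde\gamma$ on $[\min F,\max F]$ to equal $\gamma$ on $F$ and to be affine on each gap of $F$.

For $t\in F$, the set $K_t:=3K\cap\gamma([0,t])$ is compact and convex. If $(s,t)$ is a gap, then $K_t=K_s\cup\{\gamma(t)\}$, so connectedness gives $K_t=K_s$. The inserted segment thus lies in $K_s$, and every initial arc of $\tilde\gamma$ is one of the sets $K_t$.

Inequality (3) holds for $\tilde\gamma$ when both times lie in $F$ and, by (2), when they lie in the closure of one gap. Every interval splits into at most three pieces of these kinds. Hence $\tilde\gamma/3$, after a shift of time, is as required. □

**Example 2** (powers and logarithms). For $\varepsilon(r)=\log^{-\beta}(e+1/r)$, $\beta\ge0$, condition (D) means $\beta>1/2$. Taking $\varepsilon(r)=\min\{1,r^\delta\}$, $\delta\ge0$, we see that a quasiconvex function with $|f(x)-f(x')|\ge|x-x'|^p$ exists on a ball exactly when $p>n+1$. Likewise, a convex body is filled by a partly convex curve of Hölder exponent $\alpha>0$ exactly when $\alpha<1/(n+1)$.

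Finally, we return to unique solutions of (P). The multiplier condition below, and the argument for optimality, are those of Diem and Khanh (2014). The growth estimate is the addition.

**Theorem 3** *(unique solution, with growth). Let $f_1,\dots,f_k$ be u.s.c., quasiconvex and $\omega$-separating, and let $\bar x\in\Omega$. Suppose that*
$$\sum_{i\in I(\bar x)}\partial^\nu f_i(\bar x)\ \cap\ \big(-\operatorname{Nor}(\Omega,\bar x)\big)$$
*contains a point $x^*\ne0$. Then $\bar x$ is the unique solution of* (P), *and*
$$\Phi(x)\ge\Phi(\bar x)+\omega(|x-\bar x|/k)\quad\text{for all }x\in\Omega .$$

*Proof.* The function $\langle x^*,\cdot-\bar x\rangle$ is nonpositive, and hence negative, on the open set $\{\Phi<\Phi(\bar x)\}$. It is nonnegative on $\Omega$. So $\bar x$ is a solution.

For $x\in\Omega\setminus\{\bar x\}$, consider the $k+1$ points dividing $[\bar x,x]$ into $k$ equal parts. By optimality and quasiconvexity, the values of $\Phi$ at these points lie in $[\Phi(\bar x),\Phi(x)]$. Two of the points share an active index $i$. The values of $f_i$ at these two points differ by at least $\omega(|x-\bar x|/k)$, and the estimate follows. □

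**Example 3** (the uniqueness test applies at every point). Assume (D), and let $k=1$ and $f_1=f^*$ from Theorem 2. For any $\bar x$, condition (1) holds, and $\{f_1\le f_1(\bar x)\}$ consists of $\bar x$ and an open convex set not containing $\bar x$. By separation, $\partial^\nu f_1(\bar x)$ contains some $x^*\ne0$. Theorem 3 then applies to every convex $\Omega$ with $\bar x\in\Omega\subseteq\{x:\langle x^*,x-\bar x\rangle\ge0\}$. If (D) fails, Theorem 1 shows that no objective satisfies the assumptions of Theorem 3.
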